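\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Limits of Steplength Selection in Broyden Acceleration\\ of MM Algorithms}
\author{Claude}
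\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal and Xu accelerate majorization-minimization (MM) algorithms with a Broyden method, BQN, whose secant pairs are taken along the MM step. They prove local linear convergence, obtain superlinear convergence under extra hypotheses on the run, and leave the choice of steplength open. We study how much that choice can contribute, allowing steplengths chosen with full knowledge of the problem. With one secant condition, and under their smoothness and nonsingularity assumption, steplengths can add R-superlinear convergence to the local linear guarantee if and only if the dimension is at most three or the Jacobian is a multiple of the identity plus a matrix of rank at most one. For every other such map, with one or two secant conditions, there are open sets of initial data arbitrarily near the ideal ones on which convergence is at best linear, provided the steplengths stay away from zero and the accumulated nonlinearity is small. For Landweber's method on quadratics in dimension at least four, with condition number $\kappa$ and relative error $\delta\le1$ in the initial matrix, the exact minimax factor over all steplengths is $\delta(\kappa-1)/(\kappa+1)$, and unit steps attain it. Finally, from the initial matrix $-I$, BQN with exact line search can be arbitrarily slower than the MM algorithm itself on a strongly convex quadratic in four variables.
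\end{abstract}

\section{Introduction}

Many statistical estimators are computed by the EM algorithm \citep{dlr} or, more generally, by an MM algorithm \citep{lange}. To minimize $f:\R^p\to\R$, such an algorithm iterates a map $F$ that never increases $f$. Its progress near the solution $\bx^*$ can be very slow, and a standard remedy is to apply a quasi-Newton root finder to the residual $G(\bx)=F(\bx)-\bx$ \citep{jj,vr,zal}.

The BQN method of \citet{ax} belongs to this family. It keeps an estimate $H_k$ of the inverse Jacobian of $G$ and updates it by the second formula of \citet{broyden}, with one change: the secant joins $\bx_k$ to $F(\bx_k)$ rather than to $\bx_{k-1}$. Agarwal and Xu show that unit steps give local linear convergence, with any prescribed factor if the initial point and matrix are accurate enough. They obtain superlinear convergence under further hypotheses on the run, and they name the optimal choice of steplength as an open problem. Since Broyden's own method is locally superlinear, one would expect a sharper analysis, or at least a good line search, to give the same for BQN.

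This paper shows that the expectation fails for nearly every map, and identifies the exceptions. Call the Jacobian $J=dG(\bx^*)$ \emph{exceptional} if $p\le3$, or if $J-cI$ has rank at most one for some real $c$. When $p\geq4$, three distinct eigenvalues of $dF(\bx^*)$ are enough to rule this out. We prove three results.

First, let $J$ be nonsingular and $dG$ H\"older continuous at $\bx^*$, and use one secant condition. Steplengths that retain the local linear guarantee and also give R-superlinear convergence exist precisely when $J$ is exceptional (Corollary~\ref{cor:dichotomy}). The underlying lower bound holds on an open set of initial data, for one or two secant conditions. It covers at once all steplength sequences that stay away from zero and keep the accumulated nonlinearity small (Theorem~\ref{th:lower}).

Second, consider Landweber's method on quadratics with $p\ge4$, given bounds on the condition number and on the error of the initial matrix. We solve the steplength problem exactly in the minimax sense, for any number of secant conditions: unit steps are optimal (Theorem~\ref{th:minimax}).

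Third, BQN can create the obstruction for itself from the natural initial matrix $-I$. On four-dimensional quadratics where each MM step removes at least five percent of the optimality gap, the best point on every BQN search line can remove an arbitrarily small fraction of it (Theorem~\ref{th:default}). With one secant condition this example is tailored to the first steplength, in a way that covers the usual line searches on $f$.

Section~\ref{sec:background} recalls the method and earlier work. Section~\ref{sec:main} describes the obstruction and states the local results, and Section~\ref{sec:examples} treats quadratic problems. The longer proofs are in the Appendix.

\section{Background: MM, BQN, and Steplengths}\label{sec:background}

A surrogate for $f$ is a function $g$ with $g(\bx\mid\by)\ge f(\bx)$ and $g(\by\mid\by)=f(\by)$. Its MM map is $F(\by)=\operatorname{argmin}_{\bx}g(\bx\mid\by)$. At the iterate $\bx_k$, BQN evaluates $F$ twice and forms
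\[
\bu_k=G(\bx_k),\qquad \bv_k=G(F(\bx_k))-G(\bx_k).
\]
The columns of $U_k$ and $V_k$ are the latest $\min\{q,k+1\}$ of these vectors, where $q$ is the number of secant conditions. Given $\bx_0$ and an initial matrix $H_{-1}$, the iteration is
\begin{equation}\label{eq:bqn}
H_k=H_{k-1}+(U_k-H_{k-1}V_k)V_k^+,\qquad \bp_k=-H_k\bu_k,\qquad \bx_{k+1}=\bx_k+\gamma_k\bp_k .
\end{equation}
Here $V_k^+$ is the Moore--Penrose inverse, so the update is that of \citet{ax} whenever theirs is defined. We call $\gamma_k\in\R$ the steplength. It may be chosen with knowledge of $f$, $F$ and $\bx^*$, and with a view to all later iterations. A run that reaches $\bx^*$ stays there.

Implementations often replace a step that increases $f$ by an MM step. That safeguard is not part of \eqref{eq:bqn}; our results apply to safeguarded runs in which no step is rejected.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\hat\bv=\bv/\|\bv\|$. Convergence is \emph{Q-superlinear} if $\|\bx_{k+1}-\bx^*\|=o(\|\bx_k-\bx^*\|)$, and \emph{R-superlinear} if $\|\bx_k-\bx^*\|^{1/k}\to0$. The second property is weaker, and it is the one that our lower bounds exclude.

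\subsection{Existing Convergence Results}

With the classical secant, Broyden's methods are locally Q-superlinear \citep{bdm}, with explicit rates \citep{lyz}, and they solve linear systems in at most $2p$ steps \citep{gay}. Line searches suited to the two updates are studied by \citet{dfw}. For BFGS with exact line search, \citet{llw} show that the Q-order can be as low as one, though their example still converges superlinearly.

For BQN, Corollary~1 of \citet{ax} gives superlinear convergence if a subsequence of $H_k$ tends to $J^{-1}$. Their Corollary~2 gives it if $\|\bx_{k+1}-F(\bx_k)\|=o(\|\bx_k-\bx^*\|)$. The latter hypothesis and its conclusion together imply $\|F(\bx_k)-\bx^*\|=o(\|\bx_k-\bx^*\|)$, which is impossible for a nonterminating run when $dF(\bx^*)$ is nonsingular. We know of no published result that settles the general case.

The closest lower bounds concern other methods. \citet{ljh} show that the Barzilai--Borwein method fails to be R-superlinear on an open set of quadratics and starting points in each dimension $p\ge4$. They find an attracting orbit of the normalized iteration, a viewpoint that goes back to \citet{akaike} and that we also adopt. Their theorem treats one steplength rule near one spectrum, whereas Theorem~\ref{th:lower} treats a whole class of steplength sequences and every nonexceptional map. \citet{lz} use plane rotations to make the least-squares step of windowed Anderson acceleration ineffective, and the angle in our first example satisfies the first of their moment equations.

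\section{An obstruction to superlinear convergence}\label{sec:main}

We measure the errors in the iterate and in the matrix by
\[
\bz_k=J(\bx_k-\bx^*),\qquad N_k=I-JH_k .
\]
In these variables \eqref{eq:bqn} reads
\begin{equation}\label{eq:exact}
N_k=N_{k-1}(I-V_kV_k^+)+(V_k-JU_k)V_k^+,\qquad \bz_{k+1}=\bz_k-\gamma_k(I-N_k)\bu_k .
\end{equation}
If $G$ is affine, then $\bu_k=\bz_k$ and $\bv_k=J\bz_k$, so
\begin{equation}\label{eq:affine}
N_k=N_{k-1}(I-V_kV_k^+),\qquad \bz_{k+1}=(1-\gamma_k)\bz_k+\gamma_kN_k\bz_k .
\end{equation}

\paragraph{Illustrative example.}
Fix $\kappa>1$ and $\delta\in(0,1]$, and put $r=\delta(\kappa-1)/(\kappa+1)$ and $\psi=\arccos r$. Identify $\R^4$ with $\CC^2$, and let $J=-\operatorname{diag}(1,1/\kappa)$. Define
\[
\bw=\frac{(1,\sqrt\kappa)^T}{\sqrt{1+\kappa}},\qquad \bn=\frac{(-1,\sqrt\kappa)^T}{\sqrt{1+\kappa}},\qquad N_*=\delta e^{i\psi}\bw\bn^T .
\]
Then $\|N_*\|=\delta$, $N_*J\bw=0$ and $N_*\bw=re^{i\psi}\bw$. Start with $N_{-1}=N_*$ and with $\bz_0\ne0$ in the real plane $\CC\bw$. By induction in \eqref{eq:affine}, every $\bz_k$ lies in this plane, every $\bv_k$ lies in the kernel of $N_*$, and $N_k=N_*$. Hence $\bz_{k+1}=(1-\gamma_k+\gamma_kre^{i\psi})\bz_k$, and
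\begin{equation}\label{eq:example}
\|\bz_{k+1}\|^2=\bigl[r^2+(1-r^2)(1-\gamma_k)^2\bigr]\|\bz_k\|^2
\end{equation}
for every $q$ and all real steplengths. Each secant condition is satisfied before it is imposed, so the matrix is never corrected.

\paragraph{Isolating the mechanism.}
Call a real matrix $N_*$ a \emph{trap} for $J$ if its range $W_*$ is two-dimensional, $N_*JW_*=\{0\}$, and the restriction of $N_*$ to $W_*$ has nonreal eigenvalues $\mu,\bar\mu$. We can then identify $W_*$ with $\CC$ so that $N_*$ acts as multiplication by $\mu$. Let $\|\cdot\|_*$ be an inner-product norm on $\R^p$ that agrees with the modulus on $W_*$, and put
\[
\ell(\gamma)=|1-\gamma+\gamma\mu| .
\]
As in the example, an affine run with $N_{-1}=N_*$ and $\bz_0\in W_*$ satisfies $\|\bz_{k+1}\|_*=\ell(\gamma_k)\|\bz_k\|_*$, and $\ell$ has a positive minimum on $\R$.

\paragraph{Intuition and relation to Broyden's method.}
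Superlinear convergence with unit steps requires $N_k\bz_k$ to be small relative to $\bz_k$, in the spirit of the criterion of \citet{dm}. The BQN secant instead makes $N_kJ\bz_k$ small. It is familiar from Richardson's iteration that real steplengths cannot annihilate a nonreal pair of eigenvalues. Broyden's method removes such a pair by changing its matrix, but BQN probes the matrix on $JW_*$, where it is already correct. The main work is to show that this situation survives when the data are perturbed, the map is nonlinear, and the steplengths are chosen in order to escape.

\subsection{Convergence}

We use the regularity assumption of \citet{ax}.

\begin{ass}\label{ass}
(A1) The map $G$ is differentiable on an open convex set $D$ containing $\bx^*$, $G(\bx^*)=0$, and $J=dG(\bx^*)$ is nonsingular. For some $d>0$ and $K\ge0$, we have $\|dG(\bx)-J\|\le K\|\bx-\bx^*\|^d$ on $D$. We take $K=0$ only when $G$ is affine and $D=\R^p$.
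\end{ass}

Write $e_k=K\|\bx_k-\bx^*\|^d$ for the nonlinearity at step $k$. The following stability lemma is the core of the paper.

\begin{lemma}\label{lem:trap}
Let A\ref{ass} hold, let $q\in\{1,2\}$, let $N_*$ be a trap for $J$, and fix $\lambda,\sigma\in(0,1)$. There is $\epsilon>0$ with the following property. Suppose that $\|N_{-1}-N_*\|<\epsilon$ and $\dist(\bz_0,W_*)<\epsilon\|\bz_0\|$, and that for some $n\ge0$,
\[
\sum_{k=0}^ne_k\le\epsilon\qquad\text{and}\qquad |1-\gamma_k|\le\lambda\,\ell(\gamma_k)\quad(0\le k<n).
\]
Then $V_n$ has full column rank, $\bz_n\ne0$, and for every real $\gamma_n$,
\[
(1-\sigma)\,\ell(\gamma_n)\le\frac{\|\bz_{n+1}\|_*}{\|\bz_n\|_*}\le(1+\sigma)\,\ell(\gamma_n).
\]
\end{lemma}

The condition on $\gamma_k$ says that the error inside $W_*$ shrinks less than the error transverse to it. If $\mu$ is purely imaginary, then $|1-\gamma|<\ell(\gamma)$ for \emph{every} $\gamma\ne0$, including negative and very large values. The next lemma supplies a plane on which to build such a trap.

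\begin{lemma}\label{lem:plane}
If $J$ is not exceptional, there is a two-dimensional subspace $W$ with $W\cap JW=\{0\}$.
\end{lemma}

\begin{theorem}\label{th:lower}
Let A\ref{ass} hold with $J$ not exceptional, and let $q\in\{1,2\}$. There is a constant $c_J>0$, depending only on $J$, such that for all $\delta\in(0,1)$ and $\gamma_{\min}\in(0,1/2)$ there exist $\epsilon>0$, a nonempty open cone $\mathcal C\subset\R^p\setminus\{0\}$, and a nonempty open set $\mathcal H\subset\{H:\|I-JH\|<\delta\}$ with the following property. Every run with $\bx_0-\bx^*\in\mathcal C$, $H_{-1}\in\mathcal H$,
\begin{equation}\label{eq:hyp}
\inf_k|\gamma_k|\ge\gamma_{\min}\qquad\text{and}\qquad K\sum_{k\ge0}\|\bx_k-\bx^*\|^d\le\epsilon
\end{equation}
satisfies
\[
\|J(\bx_{k+1}-\bx^*)\|\ge c_J\,\delta\,\|J(\bx_k-\bx^*)\|\qquad\text{for all }k\ge0 .
\]
For these initial data, \eqref{eq:hyp} holds automatically if all $\gamma_k\in[2/3,4/3]$ and $\bx_0$ is close enough to $\bx^*$.
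\end{theorem}

For affine maps the second condition in \eqref{eq:hyp} is vacuous. The last sentence of the theorem covers the unit steps analyzed by \citet{ax}, so the extra hypotheses in their two corollaries cannot be removed for any nonexceptional map. The exceptional maps do behave differently.

\begin{theorem}\label{th:upper}
Let A\ref{ass} hold with $J$ exceptional, and let $q=1$. For each $r\in(0,1)$ there are a constant $C$ and a neighborhood of $(\bx^*,J^{-1})$ such that, from every $(\bx_0,H_{-1})$ in it, some steplengths in $[2/3,4/3]$ give
\[
\|\bx_{k+1}-\bx^*\|\le r\|\bx_k-\bx^*\|,\qquad \|\bx_{3k+3}-\bx^*\|\le CK\|\bx_{3k}-\bx^*\|^{1+d}\qquad(k\ge0).
\]
\end{theorem}

These steplengths use $J$ and $\bx^*$. They show that Theorem~\ref{th:lower} cannot cover more maps when $q=1$, and are not proposed as a practical rule. The two theorems combine as follows.

\begin{corollary}\label{cor:dichotomy}
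Let A\ref{ass} hold and let $q=1$. Then $J$ is exceptional if and only if there are $r\in(0,1)$ and a neighborhood of $(\bx^*,J^{-1})$ from every point of which some real steplengths give both
\[
\|\bx_{k+1}-\bx^*\|\le r\|\bx_k-\bx^*\|\quad(k\ge0)\qquad\text{and}\qquad\|\bx_k-\bx^*\|^{1/k}\to0 .
\]
\end{corollary}

The obstruction comes from discarding the classical secant pair, which costs no additional evaluation of $F$. We record this for comparison; the proof is the standard argument of \citet{bdm}.

\begin{proposition}\label{prop:repair}
Let A\ref{ass} hold, let $q=1$, and take unit steps. Put $\bs_k=\bx_{k+1}-\bx_k$ and $\by_k=\bu_{k+1}-\bu_k$. Before computing $H_{k+1}$, add $(\bs_k-H_k\by_k)\by_k^T/\|\by_k\|^2$ to $H_k$. The resulting method converges Q-superlinearly from all initial data close enough to $(\bx^*,J^{-1})$.
\end{proposition}

\section{Exact Performance on Quadratic Problems}\label{sec:examples}

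On quadratic problems, traps give exact rates for any number of secant conditions.

\subsection{Landweber's method}

Let $f(\bx)=\frac12(\bx-\bx^*)^TA(\bx-\bx^*)$, where $A$ is symmetric with spectrum in $[1/\kappa,1]$ and $\kappa>1$. The quadratic surrogate with Hessian $I$ gives $F(\bx)=\bx-A(\bx-\bx^*)$ and $J=-A$. Up to scaling, this is the first test problem of \citet{ax}. For $\delta\in(0,1]$, let $\mathcal Q(\kappa,\delta)$ consist of these problems, together with any $\bx_0\neq\bx^*$ and any $H_{-1}$ such that $\|I-JH_{-1}\|\le\delta$.

\begin{theorem}\label{th:minimax}
For all $p\ge4$, $q\ge1$ and $n\geq1$,
\[
\max_{\mathcal Q(\kappa,\delta)}\ \inf_{\gamma_0,\dots,\gamma_{n-1}\in\R}\ \frac{\|G(\bx_n)\|}{\|G(\bx_0)\|}=\Bigl(\delta\,\frac{\kappa-1}{\kappa+1}\Bigr)^n,
\]
and unit steps do at least this well on every member of $\mathcal Q(\kappa,\delta)$.
\end{theorem}

\begin{proof}
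By \eqref{eq:affine}, $\|N_k\|\le\delta$ and $N_kA\bz_k=0$. A unit step therefore gives $\bz_{k+1}=N_k(I-cA)\bz_k$ for every real $c$. The choice $c=2\kappa/(\kappa+1)$ has $\|I-cA\|\le(\kappa-1)/(\kappa+1)$, which proves the upper bound. The lower bound is \eqref{eq:example}. If $p>4$, extend $A$ by the identity, and $N_*$ and $\bz_0$ by zero.
\end{proof}

The matrix $-I$, which reproduces the MM step, has relative error at most $\delta=1-1/\kappa$. For this $\delta$ the minimax factor exceeds $1-3/\kappa$. Thus an initial matrix meeting the same error bound as $-I$ can force order $\kappa$ iterations per digit, whatever the steplengths. In contrast, Chebyshev steplengths along the plain MM direction need only order $\sqrt\kappa$ \citep{young}.

The rule $\gamma_k=\|\bu_k\|^2/(\|\bv_k\|\|\bp_k\|)$ used in the experiments of \citet{ax} can be much worse than the unit step. Take $A=\operatorname{diag}(1,1/\kappa)$, $\bx_0-\bx^*=(1,\kappa)^T$, and the exact matrix $H_{-1}=J^{-1}$. Then $\bp_k=\bx^*-\bx_k$, so one unit step would finish. The rule instead gives $\gamma_k=2\kappa/(\kappa^2+1)$ at every step, and hence the factor $(\kappa-1)^2/(\kappa^2+1)$. Two MM steps have the same cost in evaluations and guarantee the factor $(\kappa-1)^2/\kappa^2$.

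\subsection{Starting from the MM step}

So far we have chosen the initial matrix. The next result starts from $H_{-1}=-I$, and the first two updates build the trap.

\begin{theorem}\label{th:default}
Let $\varepsilon\ge0$ be sufficiently small, let $q\ge1$, and let $\gamma_0\ne0$. There exist a strongly convex quadratic $f$ on $\R^4$ with minimum value $0$, a quadratic surrogate whose MM map satisfies $f(F(\bx))\le0.95f(\bx)$ for all $\bx$, and a point $\bx_0\ne\bx^*$, with the following property. If BQN starts from $(\bx_0,-I)$ with first steplength $\gamma_0$ and arbitrary real steplengths thereafter, then
\begin{equation}\label{eq:line}
f(\bx_k+\gamma\bp_k)=\Bigl[(1-\varepsilon\gamma)^2+\frac{\gamma^2}{4}\Bigr]f(\bx_k)\ \ge\ \frac{f(\bx_k)}{1+4\varepsilon^2}\qquad\text{for all }k\ge0,\ \gamma\in\R .
\end{equation}
For $q\ge2$ the problem does not depend on $\gamma_0$. For $q=1$ it does, but $\bx_0$, $\bu_0$, $\bv_0$ and the restriction of $f$ to the first search line do not.
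\end{theorem}

Even for $q=1$, the theorem therefore covers every deterministic rule that computes a nonzero first steplength from those data. This includes constant steplengths and the rule of \citet{ax}, and for $\varepsilon>0$ it includes exact, Armijo and Wolfe line searches on $f$.

When $\varepsilon>0$, every $\bp_k$ is a descent direction, so these line searches never trigger the safeguard. They need at least order $\varepsilon^{-2}$ iterations per digit of $f$, while the MM algorithm needs at most $45$. When $\varepsilon=0$, no steplength decreases $f$ at all. The surrogate Hessian in this example is not a multiple of the identity, and for $q=1$ its conditioning depends on $\gamma_0$.

\section{Conclusion}

Taking secants along the MM step changes the convergence theory of Broyden's method. For a regular nonexceptional map, BQN with one or two secant conditions has stable states in which its matrix passes every secant test and yet keeps rotating the error. Steplengths that stay away from zero cannot leave these states while the accumulated nonlinearity remains small. For $q=1$, the classical secant pair removes the obstruction without further evaluations of $F$.

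Several questions remain. We obtain open sets of slow initial data, and do not know whether unit-step BQN is only linear from almost every nearby start. Our stability lemma is limited to $q\le2$, although the exact results of Section~\ref{sec:examples} hold for all $q$. We also have not determined the minimax rate for Landweber's method when $H_{-1}$ is required to equal $-I$.

\section{Appendix}

We begin with estimates used in all the local proofs. Under A\ref{ass}, the mean value inequality gives $\|G(\bx)-J(\bx-\bx^*)\|\le K\|\bx-\bx^*\|^{1+d}$ on $D$. If $e_k$ is small enough, then $\bx_k$ and $F(\bx_k)$ lie in $D$, and $\|F(\bx_k)-\bx^*\|=O(\|\bz_k\|)$. Applying the inequality at both points yields
\begin{equation}\label{eq:uv}
\bu_k=\bz_k+O(e_k\|\bz_k\|),\qquad \bv_k=J\bu_k+O(e_k\|\bz_k\|)=J\bz_k+O(e_k\|\bz_k\|).
\end{equation}
For bounded $N_k$, it follows from \eqref{eq:exact} that
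\begin{equation}\label{eq:step}
\bz_{k+1}=(1-\gamma_k)\bz_k+\gamma_kN_k\bz_k+O(|\gamma_k|e_k\|\bz_k\|).
\end{equation}
If $V_k$ has full column rank, then $H_k\bv_k=\bu_k$, so $N_k\bv_k=\bv_k-J\bu_k$ and
\begin{equation}\label{eq:secant}
N_k\hat\bv_k=O(e_k).
\end{equation}
If $\bz_k\neq0$ and $V_k$ has a single column, then
\begin{equation}\label{eq:single}
N_k=N_{k-1}(I-\hat\bv_k\hat\bv_k^T)+O(e_k).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:trap}}

The matrix need not return to $N_*$, because there are other traps nearby. We therefore follow the invariant plane of the current matrix. We show that the state's failure to be trapped in that plane contracts, and then sum the changes in the matrix.

We use a small parameter $\eta>0$, and take $\epsilon\le\eta$. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $G$, $N_*$, $\|\cdot\|_*$ and $\lambda$. They do not depend on $\eta$, $\epsilon$, $n$ or the steplengths.

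\paragraph{Step 1: the moving plane.}
The eigenvalues $\mu,\bar\mu$ of $N_*$ are simple, and its other eigenvalues are zero. The spectral subspace of an isolated group of eigenvalues depends smoothly on the matrix \citep[Chapter~II]{kato}. So each $N$ near $N_*$ has a real invariant plane $W$, smooth in $N$ and equal to $W_*$ at $N_*$. Let $Q$ and $P$ be the orthogonal projectors onto $W^\perp$ and $JW$. Invariance gives $QN=QNQ$. Both $QN$ and $NP$ vanish at $N=N_*$, so
\begin{equation}\label{eq:small}
\|QN\|+\|NP\|\le C\|N-N_*\|.
\end{equation}
We claim that any two matrices $N,N'$ close enough to $N_*$ satisfy
\begin{equation}\label{eq:move}
\|Q'-Q\|+\|P'-P\|\le C\|Q(N'-N)\|.
\end{equation}
Indeed, $(I-Q)N'$ maps $W$ onto itself with a uniformly bounded inverse, by continuity from $N=N'=N_*$. Any unit $\bw\in W$ can thus be written as
\[
\bw=(I-Q)N'\by=N'\by-Q(N'-N)\by,\qquad \by\in W,\quad\|\by\|\le C.
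\]
Hence $Q'\bw=(Q'N')(Q'-Q)\by-Q'Q(N'-N)\by$. Since $W$ and $W'$ have equal dimension, the maximum of $\|Q'\bw\|$ over such $\bw$ is $\|Q'-Q\|$. Therefore
\[
\|Q'-Q\|\le C\|Q'N'\|\,\|Q'-Q\|+C\|Q(N'-N)\|.
\]
By \eqref{eq:small}, the first term on the right can be absorbed on the left. Nonsingularity of $J$ gives $\|P'-P\|\le C\|Q'-Q\|$, and \eqref{eq:move} follows.

With $W_k,Q_k,P_k$ attached to $N_k$, define
\[
a_k=\|Q_kN_kP_k\|,\qquad \xi_k=\frac{\|Q_k\bz_k\|}{\|\bz_k\|_*},\qquad b_k=\|N_kP_k\| .
\]
Call an index $k\le n$ \emph{good} if $\bz_k\ne0$, $V_k$ has full column rank, $\|N_k-N_*\|\le\eta$, and $\xi_k\le\eta$. In Steps 2 and 3 we fix a good index, omit it from the notation, and use a prime for the next index.

\paragraph{Step 2: the next iterate.}
Since $\mu$ is not real, $c(1+|\gamma|)\le\ell(\gamma)\le C(1+|\gamma|)$ for all real $\gamma$. Let $\bz_*$ be the orthogonal projection of $\bz$ on $W_*$, so that $\bz=\bz_*+O(\eta\|\bz\|)$. By \eqref{eq:step},
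\begin{equation}\label{eq:ratio}
\bz'=(1-\gamma)\bz_*+\gamma N_*\bz_*+O(\eta\,\ell(\gamma)\|\bz\|),\qquad \|\bz'\|_*=(1+O(\eta))\,\ell(\gamma)\|\bz\|_* .
\end{equation}
This holds for every real $\gamma$. Once $\eta$ is small relative to $\sigma$, it remains only to prove that $n$ is good.

Suppose now that $k<n$, and put $\bar e=e+e'$. Apply $Q$ to \eqref{eq:step}, and use $QN=QNQ$, \eqref{eq:small}, \eqref{eq:ratio} and $|1-\gamma|\le\lambda\ell(\gamma)$. This gives
\begin{equation}\label{eq:transverse}
\frac{\|Q\bz'\|}{\|\bz'\|_*}\le(\lambda+C\eta)\xi+C\bar e .
\end{equation}
Because $\ell(0)=1$ and $\lambda<1$, the hypothesis on $\gamma$ also forces $|\gamma|\ge c$. Multiplication by $1-\gamma+\gamma\mu$ therefore turns $\bz_*$ through an angle whose sine has modulus $|\gamma\operatorname{Im}\mu|/\ell(\gamma)\ge c$.

Let $\bw,\bw'\in JW$ be the unit vectors along $J(I-Q)\bz$ and $J(I-Q)\bz'$. The angle bound, together with \eqref{eq:uv}, \eqref{eq:ratio} and \eqref{eq:transverse}, shows that for small $\eta$,
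\begin{equation}\label{eq:angle}
|\bw^T\bw'|\le\nu,\qquad \hat\bv=\bw+O(\xi+\bar e),\qquad \hat\bv'=\bw'+O(\xi+\bar e),
\end{equation}
where the constant $\nu\in(0,1)$ does not depend on $\eta$.

\paragraph{Step 3: the next matrix.}
Put $\Pi=\bw'(\bw')^T$ if $q=1$, and $\Pi=P$ if $q=2$. By \eqref{eq:angle}, the normalized columns of $V'$ are uniformly linearly independent, and $V'(V')^+=\Pi+O(\xi+\bar e)$. The matrix $(V'-JU')(V')^+$ is unchanged when matching columns of $U'$ and $V'$ are rescaled, so it is $O(\bar e)$ by \eqref{eq:uv}.

Let $(L,\tilde L)$ stand for either $(N,N')$ or $(QN,QN')$, and put $t=\|L\|\xi+\bar e$. Equations \eqref{eq:exact}, \eqref{eq:secant} and \eqref{eq:angle} give
\[
\tilde L=L(I-\Pi)+O(t),\qquad L\bw=O(t).
\]
We deduce that
\begin{equation}\label{eq:L}
\|\tilde L-L\|\le\|LP\|+Ct,\qquad \|\tilde LP\|\le\nu\|LP\|+Ct .
\end{equation}
The first inequality follows from $\Pi=P\Pi$. For $q=2$, the second follows from $(I-\Pi)P=0$. For $q=1$, we have $(I-\Pi)P=\by\by^T$, where $\by\in JW$ is a unit vector orthogonal to $\bw'$. As $JW$ is a plane, the component of $\by$ orthogonal to $\bw$ has length $|\bw^T\bw'|$. Hence $\|L\by\|\le\nu\|LP\|+\|L\bw\|$, as required.

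Taking $L=N$ in \eqref{eq:L} gives
\begin{equation}\label{eq:drift}
\|N'-N\|\le b+C(\xi+\bar e),\qquad \|N'P\|\le\nu b+C(\xi+\bar e).
\end{equation}
Both bounds are $O(\eta)$. So Step 1 applies to $N'$, and $\|Q'N'\|\le C\eta$. Taking $L=QN$, for which $\|L\|\le C\eta$, and using \eqref{eq:move} gives
\begin{equation}\label{eq:plane}
\|Q'-Q\|+\|P'-P\|\le C(a+\eta\xi+\bar e),\qquad \|QN'P\|\le\nu a+C(\eta\xi+\bar e).
\end{equation}
Now write
\[
Q'N'P'=QN'P+(Q'-Q)N'P+Q'N'(P'-P),
\]
and likewise $Q'\bz'=Q\bz'+(Q'-Q)\bz'$ and $N'P'=N'P+N'(P'-P)$. Inserting \eqref{eq:transverse}, \eqref{eq:drift} and \eqref{eq:plane}, we find a constant $C_0$, independent of $\eta$, such that
\begin{align*}
a'&\le\nu a+C_0\eta(a+\xi)+C_0\bar e,\\
\xi'&\le\lambda\xi+C_0a+C_0\eta\xi+C_0\bar e,\\
b'&\le\nu b+C_0(a+\xi)+C_0\bar e .
\end{align*}

\paragraph{Step 4: summation.}
Apart from the terms containing $\eta$, this system is triangular with diagonal entries below one. Write $\max\{\lambda,\nu\}=1-3\alpha$. Choose $\omega\in(0,1)$ with $2C_0\omega\le\alpha$, and then reduce $\eta$ so that $2C_0\eta\le\alpha\omega$. The quantity $\Phi_k=a_k+\omega\xi_k+\omega^2b_k$ satisfies
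\begin{equation}\label{eq:lyapunov}
\Phi_{k+1}\le(1-\alpha)\Phi_k+3C_0(e_k+e_{k+1})
\end{equation}
for every good $k<n$.

The initial hypotheses and \eqref{eq:uv} give $N_*\hat\bv_0=O(\epsilon)$. Since $V_0$ has one column, \eqref{eq:single} gives $\|N_0-N_*\|=O(\epsilon)$. Hence $\xi_0$ and $\Phi_0$ are $O(\epsilon)$, and $0$ is good for small $\epsilon$.

Suppose that $0,\dots,m-1$ are good, with $m\le n$. Steps 2 and 3 show that $\bz_m\ne0$ and that $V_m$ has full column rank. Summing \eqref{eq:lyapunov} gives $\sum_{k\le m}\Phi_k\le C\epsilon/\alpha$. Summing the first inequality of \eqref{eq:drift} then gives
\[
\|N_m-N_*\|+\xi_m\le\frac{C\epsilon}{\alpha\omega^2}.
\]
Choose $\epsilon$ so that the right side is at most $\eta$; this choice is independent of $m$ and $n$. Then $m$ is good, and by induction so is $n$. \qed

\subsection{Proof of Lemma~\ref{lem:plane}}

Suppose that $p\ge4$, that $J$ is not a multiple of $I$, and that no such $W$ exists. We show that some $J-cI$ has rank at most one.

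The set $\mathcal G$ of vectors $\bx$ for which $E_{\bx}=\operatorname{span}\{\bx,J\bx\}$ is a plane is open and dense. For $\bx,\by\in\mathcal G$, the vectors $\bx,\by,J\bx,J\by$ are dependent, since otherwise $W=\operatorname{span}\{\bx,\by\}$ would do. Hence $E_{\bx}\cap E_{\by}\ne\{0\}$.

Fix $\bx,\by\in\mathcal G$ with $\by\notin E_{\bx}$. Their planes meet in a line $\R\ba$ and span a three-dimensional space $S$. For $\bw\in\mathcal G\setminus S$, the space $E_{\bw}\cap S$ has dimension at most one and meets both $E_{\bx}$ and $E_{\by}$ nontrivially. It must be $\R\ba$. Thus $\ba,\bw,J\bw$ are dependent for a dense set of $\bw$, and so for all $\bw$.

Let $\pi$ be the quotient map by $\R\ba$. Whenever $\pi\bw\ne0$, we have $\pi J\bw=c(\bw)\pi\bw$ for a real number $c(\bw)$. If $\pi\bw$ and $\pi\bw'$ are independent, linearity gives $c(\bw)=c(\bw+\bw')=c(\bw')$. If they are dependent, compare both with a third vector. So $c$ is constant, and the range of $J-cI$ lies in $\R\ba$. \qed

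\subsection{Proof of Theorem~\ref{th:lower}}

Take a plane $W_*$ from Lemma~\ref{lem:plane}. Let $\Pi$ be a projection onto $W_*$, in general oblique, whose kernel contains $JW_*$. Let $R$ be a Euclidean rotation of $W_*$ through a right angle, and put
\[
\rho=\frac{\delta}{2\|\Pi\|}\le\frac12,\qquad N_*=\rho R\Pi .
\]
Then $N_*$ is a trap with $\|N_*\|=\delta/2$ and $\mu=i\rho$. We may take $\|\cdot\|_*=\|\cdot\|$, and
\[
\ell(\gamma)^2=(1-\gamma)^2+\rho^2\gamma^2\ge\frac{\rho^2}{1+\rho^2}.
\]
For $|\gamma|\ge\gamma_{\min}$ we have $|1-\gamma|\le(1+1/\gamma_{\min})|\gamma|$. Hence $|1-\gamma|\le\lambda\ell(\gamma)$ for a single $\lambda<1$.

Apply Lemma~\ref{lem:trap} with $\sigma=1/4$, reduce its $\epsilon$ to at most $\delta/2$, and set
\[
\mathcal H=\{H:\|I-JH-N_*\|<\epsilon\},\qquad \mathcal C=\{\bx:\dist(J\bx,W_*)<\epsilon\|J\bx\|\}.
\]
Under \eqref{eq:hyp} the lemma applies for every $n$. It gives $\|\bz_{n+1}\|/\|\bz_n\|\ge\frac34\rho/\sqrt{1+\rho^2}\ge\rho/2$, which is the claim with $c_J=1/(4\|\Pi\|)$.

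Finally, $\gamma\in[2/3,4/3]$ implies $\frac54\ell(\gamma)\le5\sqrt5/12<0.94$. As long as $\sum_{k\le n}e_k\le\epsilon$, the upper bound in the lemma gives $e_k\le C(0.94)^{dk}e_0$ for $k\le n+1$, with $C$ depending only on $J$ and $d$. For small $e_0$, induction on $n$ proves \eqref{eq:hyp}. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

We choose $\gamma_k=1/(1-m_k)$, so that $1-\gamma_k+\gamma_km_k=0$. The numbers $m_k$ specified below satisfy $|m_k|\le C\max_{j\le k}\|N_j\|$. Suppose that $\|N_{-1}\|\le\delta$, with $\delta$ small, and that $e_0$ is small relative to $\delta$. By \eqref{eq:step}, \eqref{eq:single} and induction,
\begin{equation}\label{eq:induction}
\|N_k\|\le\delta+C\sum_{j\le k}e_j\le2\delta,\qquad \|\bz_{k+1}\|\le C(\delta+e_k)\|\bz_k\|.
\end{equation}
In particular $\gamma_k\in[2/3,4/3]$, and both $\|\bz_k\|$ and $\|\bx_k-\bx^*\|$ shrink by at least the factor $r$ at each step.

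It suffices to choose $m_0,m_1,m_2$ so that $\bz_3=O(e_0\|\bz_0\|)$, and to repeat the choice in each block of three steps. We may assume that the run does not terminate within the block.

\paragraph{The case $p\le3$.}
Take $m_0=(J\bz_0)^TJN_0\bz_0/\|J\bz_0\|^2$. By \eqref{eq:step}, $(J\bz_0)^TJ\bz_1=O(e_0\|\bz_0\|^2)$. Put $t=e_0\|\bz_0\|/\|\bz_1\|\ge e_0$. Then $\hat\bv_0^T\hat\bv_1=O(t)$ by \eqref{eq:uv}, so \eqref{eq:secant} and \eqref{eq:single} show that $N_1\hat\bv_0$ and $N_1\hat\bv_1$ are both $O(t)$. It follows that
\[
N_1=\ba\bb^T+O(t)\qquad\text{for some }\ba,\bb\text{ with }\|\ba\|=1,\ \|\bb\|\le\|N_1\| .
\]
Indeed, if $|\hat\bv_0^T\hat\bv_1|\le1/2$, take $\ba\bb^T$ to be $N_1$ times the orthogonal projector onto $\{\bv_0,\bv_1\}^\perp$, which has rank at most one. Otherwise $t$ is bounded below, and $\bb=0$ will do.

Take $m_1=0$. Then $\bz_2=(\bb^T\bz_1)\ba+O(e_0\|\bz_0\|)$ and $N_2=\ba\tilde\bb^T+O(t)$, where $\tilde\bb=(I-\hat\bv_2\hat\bv_2^T)\bb$. The choice $m_2=\tilde\bb^T\ba$ gives
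\[
\bz_3=(\bb^T\bz_1)(1-\gamma_2+\gamma_2m_2)\ba+O(t\|\bz_1\|+e_0\|\bz_0\|)=O(e_0\|\bz_0\|).
\]

\paragraph{The case $p\ge4$ and $J=cI+\ba\bb^T$.}
Nonsingularity forces $c\ne0$. By \eqref{eq:uv} and \eqref{eq:secant}, $N_kJ\bz_k=O(e_k\|\bz_k\|)$, so
\[
N_k\bz_k=-c^{-1}(\bb^T\bz_k)N_k\ba+O(e_k\|\bz_k\|).
\]
The choice $m_0=-\bb^TN_0\ba/c$ gives $\bb^T\bz_1=O(e_0\|\bz_0\|)$. With $m_1=m_2=0$, both $\bz_2$ and $\bz_3$ are $O(e_0\|\bz_0\|)$. \qed

\subsection{Proofs of Corollary~\ref{cor:dichotomy} and Proposition~\ref{prop:repair}}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Theorem~\ref{th:upper} gives one direction. For the other, let $J$ be nonexceptional, and fix $r$ and a neighborhood. Consider a run with $\|N_{-1}\|<1$ that contracts by the factor $r$ at every step. It has $\sum_ke_k\le e_0/(1-r^d)$, so \eqref{eq:single} gives $\|N_k\|\le2$ when $e_0$ is small. Thus, as long as $\bx_k\ne\bx^*$,
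\[
(1-r)\|\bx_k-\bx^*\|\le\|\bx_{k+1}-\bx_k\|\le C|\gamma_k|\,\|\bx_k-\bx^*\|,
\]
where $C>2$ depends only on $G$. If the run reaches $\bx^*$, set its remaining steplengths to one.

Apply Theorem~\ref{th:lower} with $\gamma_{\min}=(1-r)/C$ and small $\delta$. Take $H_{-1}\in\mathcal H$, and take $\bx_0\in\bx^*+\mathcal C$ close to $\bx^*$. These data lie in the given neighborhood, and every contracting run from them satisfies \eqref{eq:hyp}. Hence $\|\bz_k\|\ge(c_J\delta)^k\|\bz_0\|$, which excludes R-superlinear convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
While $N_k$ and $e_k$ are small, \eqref{eq:uv} and \eqref{eq:step} show that $\|\by_k\|$ is comparable to $\|\bz_k\|$, and that $\by_k=J\bs_k+O(e_k\|\bz_k\|)$. The extra update therefore replaces $N_k$ by $N_k(I-\hat\by_k\hat\by_k^T)+O(e_k)$. The induction \eqref{eq:induction} still applies, and gives $\|N_k\|\le1/2$ and $\sum_ke_k<\infty$. In the Frobenius norm,
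\[
\|N_{k+1}\|_F^2\le\|N_k\|_F^2-\|N_k\hat\by_k\|^2+Ce_k ,
\]
so $N_k\hat\by_k\to0$. Finally, \eqref{eq:step} and $J\bs_k=\bz_{k+1}-\bz_k$ give
\[
(I-N_k)\bz_{k+1}=-N_k\by_k+O(e_k\|\bz_k\|)=o(\|\bz_k\|).
\]
Since $\|(I-N_k)^{-1}\|\le2$, convergence is Q-superlinear.
\end{proof}

\end{document}
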